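# Sharp limits on step-size expansion in the approximate Bregman proximal gradient algorithm with self-concordant kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Bregman proximal gradient algorithm with variable metric Armijo line search (ABPG-VMA) of Fujiki, Takahashi, and Takeda enlarges its step-size up to a cap $t_{\max}$. We determine how far this cap can be relaxed for convex, relatively smooth problems with a self-concordant kernel and interior subproblem solutions. With a cap $T_k$ at iteration $k$, the objective values converge to the optimal value on all such problems if and only if $\{T_k\}$ is bounded. A large constant cap can be exponentially expensive: on one fixed two-dimensional quadratic problem, halving the objective gap takes $\exp(\Omega(t_{\max}))$ iterations. We then restrict the steps to a Dikin ellipsoid of fixed radius less than one. For this variant, the worst-case dependence on a constant cap is $\exp(\Theta(t_{\max}))$, and nondecreasing caps guarantee convergence if and only if $\sum_{k\ge1}1/(kT_k)=\infty$.

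## 1 Introduction

We study the convex composite problem

$$\min_{x\in\operatorname{cl}C}\ \Psi(x):=f(x)+g(x),\tag{1}$$

in which $C\subset\mathbb R^n$ is open and convex, $f$ is differentiable on $C$, and $g$ may be nonsmooth.

The Bregman proximal gradient algorithm [2, 3, 9] adapts its steps to a kernel $\phi$. If $L\phi-f$ is convex, it attains $\Psi(x^k)-\Psi(u)=O(1/k)$ for every $u\in C$; see [6] for a recent study of logarithmic barrier kernels. To simplify its subproblem, Takahashi and Takeda [13] replaced the Bregman distance by a quadratic form. This gives the mapping

$$\tilde{\mathcal T}_\lambda(x):=\operatorname*{argmin}_{y\in\operatorname{cl}C}\Big\{\langle\nabla f(x),y-x\rangle+g(y)+\frac1{2\lambda}\langle\nabla^2\phi(x)(y-x),y-x\rangle\Big\},\tag{2}$$

which is followed by a line search along $d^k=\tilde{\mathcal T}_\lambda(x^k)-x^k$.

Fujiki, Takahashi, and Takeda [8] introduced ABPG-VMA. It combines an acceptance rule of Bonettini et al. [5] with an expansion phase, in which the step-size $t_k$ grows beyond $1$ up to a cap $t_{\max}$. Their experiments use $t_{\max}=2^{20}$, and the mean step-size on phase retrieval exceeds $6\times10^4$. Their convergence theorems allow any finite cap. However, they assume that the accumulation points lie in $C$, and their rates are asymptotic. This leaves open whether the cap is needed and what a large cap can cost.

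The closest earlier work concerns $g\equiv0$. The iteration is then an explicit discretization of a Hessian Riemannian gradient flow [1], as are the Hessian barrier algorithms [4, 7] and the affine scaling algorithm. Affine scaling can converge to a nonoptimal point. Vanderbei [15] showed this for a semi-infinite linear program, Mascarenhas [10] for a linear program, and Muramatsu [11] for a semidefinite program. In these examples each step has a fixed length in the local norm or covers a fixed fraction of the way to the boundary. For a linear objective and a self-concordant kernel, such a rule forces $\sum_k1/t_k<\infty$. These examples therefore do not cover bounded or slowly growing step-sizes. We use the geometric effect behind [11, 15], namely that straight steps along a curved boundary move toward it, and measure it in this remaining range.

In this paper, the cap $T_k$ may depend on $k$. We assume that the kernel is self-concordant, that $L\phi-f$ is convex, and that (2) has its solution in $C$ for the chosen $\lambda$ (Assumption 1). We prove the following results.

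1. **The cap must be bounded.** With bounded caps, $\Psi(x^k)$ converges to the optimal value without any assumption on accumulation points (Theorem 5). For every unbounded sequence of caps, however slowly it grows, there is a nonsmooth problem on the unit disc and a starting point from which the iterates converge to a nonoptimal point (Theorem 6).
2. **A finite cap can cost exponentially many iterations.** On the unit ball with the logarithmic barrier, the objective can decrease as slowly as $2\log k/(\lambda t_{\max})$ (Theorem 8 and Corollary 9). We give a strongly convex quadratic with an interior minimizer on which halving the objective gap takes fewer than $10^6$ iterations for $t_{\max}=1$. From the same starting point, it takes more than $10^{28000}$ iterations for $t_{\max}=2^{20}$ (Theorem 10).
3. **A safeguard allows slightly more than logarithmic growth.** Suppose that the steps are restricted to local norm at most $R<1$. Then the iteration count is at most exponential in $t_{\max}$ (Theorem 5), and the exponential lower bound still applies. Nondecreasing caps guarantee convergence exactly when $\sum_k1/(kT_k)=\infty$ (Theorem 11).

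The paper is organized as follows. Section 2 collects the tools, and Section 3 states the algorithm. Section 4 proves the upper bounds. Section 5 proves the lower bounds and characterizes the caps that guarantee convergence. Section 6 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\log$ is the natural logarithm. For $x\in C$, we write $H(x)=\nabla^2\phi(x)$, $\|h\|_x=\langle H(x)h,h\rangle^{1/2}$, and $\|v\|_x^*=\langle H(x)^{-1}v,v\rangle^{1/2}$.

## 2 Preliminaries

### 2.1 Self-Concordant Kernels and Bregman Distances

**Definition 1** (Self-concordant kernel). A $\mathcal C^3$ function $\phi:C\to\mathbb R$ is a *self-concordant kernel* if $H(x)\succ0$ on $C$, $\phi$ tends to $+\infty$ at every boundary point of $C$, and $|\nabla^3\phi(x)[h,h,h]|\le2\|h\|_x^3$ for all $x\in C$ and $h\in\mathbb R^n$. Its *Bregman distance* is $D_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$.

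Examples are the Burg entropy, the log-determinant barrier, the barrier $-\log(1-\|x\|^2)$, and the kernel $\frac14\|x\|^4+\frac12\|x\|^2$ used for phase retrieval in [8].

We use the following standard facts [12, Section 4.1]. Let $x,u\in C$ and $r=\|h\|_x<1$. Then $x+h\in C$, and

$$(1-r)^2H(x)\preceq H(x+h)\preceq(1-r)^{-2}H(x),\qquad D_\phi(u,x)\ge\|u-x\|_x-\log(1+\|u-x\|_x).\tag{3}$$

**Lemma 1** (Linearization error). *Let $x,u\in C$, $r=\|h\|_x<1$, and $V(\cdot)=1+D_\phi(u,\cdot)$. Then $D_\phi(x+h,x)\le r^2/(1-r)$ and*

$$V(x+h)\le\Big(1+\frac{2r^2}{1-r}\Big)V(x)-\langle H(x)h,u-x\rangle.\tag{4}$$

*Proof.* Integrating the Hessian bounds in (3) from $x$ to $x+h$ gives

$$D_\phi(x+h,x)+D_\phi(x,x+h)\le\frac{r^2}{1-r},\qquad\|\nabla\phi(x+h)-\nabla\phi(x)-H(x)h\|_x^*\le\frac{r^2}{1-r}.$$

By the three-point identity,

$$\begin{aligned}V(x+h)-V(x)&=D_\phi(x,x+h)-\langle\nabla\phi(x+h)-\nabla\phi(x),u-x\rangle\\&\le\frac{r^2}{1-r}\big(1+\|u-x\|_x\big)-\langle H(x)h,u-x\rangle.\end{aligned}$$

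Since $2\log(1+t)\le1+t$ for $t\ge0$, the last inequality in (3) gives $1+\|u-x\|_x\le2V(x)$. ∎

### 2.2 Weighted Sums

**Lemma 2** (Abel's inequality). *Let $w_0\ge\dots\ge w_{N-1}>0$. If $\sum_{k<J}a_k\le A+\sum_{k<J}b_k$ for $J=1,\dots,N$, then $\sum_{k<N}w_ka_k\le w_0A+\sum_{k<N}w_kb_k$.*

*Proof.* Put $Z_J=\sum_{k<J}(a_k-b_k)\le A$. Then

$$\sum_{k<N}w_k(a_k-b_k)=w_{N-1}Z_N+\sum_{J=1}^{N-1}(w_{J-1}-w_J)Z_J\le w_0A.\qquad∎$$

## 3 ABPG-VMA with Variable Caps

We fix $\lambda>0$, $c_1,\eta\in(0,1)$, and $\delta>1$, and consider the following class of problems.

**Assumption 1.**

- (i) $\phi$ is a self-concordant kernel on the nonempty open convex set $C$.
- (ii) $f,g:\mathbb R^n\to(-\infty,+\infty]$ are lower semicontinuous, convex, and finite on $C$. Moreover, $f$ is $\mathcal C^1$ on $C$, and $L\phi-f$ is convex on $C$ for some $L>0$.
- (iii) $\Psi^*:=\inf_{\operatorname{cl}C}\Psi>-\infty$.
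- (iv) $\tilde{\mathcal T}_\lambda(x)\in C$ for every $x\in C$.

By convexity, $\Psi^*=\inf_C\Psi$. Condition (iv) is stated for all $\lambda>0$ in [8], but the proofs there use it only for the value with which the algorithm is run. We require it, and verify it in our examples, only for that value.

Let $T_k\in[1,\infty)$ be the caps, and let $R\in(0,1)\cup\{\infty\}$. Given $x^k\in C$, put $y^k=\tilde{\mathcal T}_\lambda(x^k)$, $d^k=y^k-x^k$, and

$$m_k:=-\Big(\langle\nabla f(x^k),d^k\rangle+g(y^k)-g(x^k)+\frac1{2\lambda}\|d^k\|_{x^k}^2\Big).$$

A step-size $t>0$ is *admissible* if $x^k+td^k\in C$ and $t\|d^k\|_{x^k}\le R$. It is *accepted* if it is admissible and

$$\Psi(x^k+td^k)<\Psi(x^k)-c_1tm_k.\tag{5}$$

**Algorithm 1.** Choose $x^0\in C$. For $k=0,1,2,\dots$:

1. Compute $y^k$ and $d^k$. Stop if $d^k=0$.
2. Set $t=1$. If it is accepted, replace $t$ by $\min\{\delta t,T_k\}$ as long as $t<T_k$ and the new value is accepted. Otherwise, multiply $t$ by $\eta$ until it is accepted. Call the result $t_k$.
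3. If $1$ is admissible and $\Psi(y^k)<\Psi(x^k+t_kd^k)$, set $x^{k+1}=y^k$. Otherwise, set $x^{k+1}=x^k+t_kd^k$.

For $R=\infty$ and $T_k\equiv t_{\max}$, this is exactly ABPG-VMA [8, Algorithms 1 and 2]. For $R<1$, we call the algorithm *safeguarded*. If it stops, then $x^k$ solves (1), and we continue the sequence as a constant.

**Definition 2** (Safe caps). The sequence $\{T_k\}$ is *safe for $R$* if $\Psi(x^k)\to\Psi^*$ for every problem and kernel satisfying Assumption 1 and every $x^0\in C$.

## 4 Convergence Analysis

Assumption 1 is in force in this section. We write

$$\Psi_k=\Psi(x^k),\qquad\Delta=\Psi_0-\Psi^*,\qquad x^{k+1}=x^k+\bar t_kd^k,\qquad r_k=\|x^{k+1}-x^k\|_{x^k},$$

where $\bar t_k\in\{1,t_k\}$. The bounds on the objective are trivial once the algorithm has stopped, so we consider only iterations with $d^k\ne0$.

### 4.1 Properties of the Algorithm

The optimality condition of (2) reads $\xi^k:=-\nabla f(x^k)-\lambda^{-1}H(x^k)d^k\in\partial g(y^k)$. Hence

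$$m_k=\frac1{2\lambda}\|d^k\|_{x^k}^2+E_k,\qquad E_k:=g(x^k)-g(y^k)+\langle\xi^k,d^k\rangle\ge0.\tag{6}$$

**Lemma 3** (Lower bound on the step-size). *The line search terminates, $\Psi_k-\Psi_{k+1}\ge c_1t_km_k$, and*

$$t_k\ge t_{\min}:=\min\Big\{1,\ \frac{\eta}{4\lambda L},\ \frac{c_1\eta^2R_0^2}{2\lambda\Delta}\Big\},\qquad R_0:=\min\{R,1/2\}.$$

*Proof.* Let $t\le1$ and $t\|d^k\|_{x^k}\le R_0$. Convexity of $g$ and of $L\phi-f$, together with Lemma 1, gives

$$\Psi(x^k+td^k)-\Psi_k\le-tm_k-\frac t{2\lambda}\|d^k\|_{x^k}^2+2Lt^2\|d^k\|_{x^k}^2.$$

Such a $t$ is thus accepted if $t\le1/(4\lambda L)$, so backtracking terminates. Expansion terminates because $T_k<\infty$. The decrease follows from (5) and Step 3.

If $t_k<1$, then $t_k/\eta\le1$ was rejected. Hence $t_k>\eta/(4\lambda L)$ or $t_k\|d^k\|_{x^k}>\eta R_0$. In the second case, (6) gives $\Delta\ge c_1t_km_k\ge c_1\eta^2R_0^2/(2\lambda t_k)$. ∎

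Put $\bar T_k=\max\{T_k,1/t_{\min}\}$. For both possible values of $\bar t_k$, we have $\bar t_k\max\{\bar t_k,1\}\le\bar T_kt_k$. Lemma 3 therefore gives

$$\bar t_k\max\{\bar t_k,1\}\,m_k\le\bar T_k(\Psi_k-\Psi_{k+1})/c_1.\tag{7}$$

The next lemma uses the Bregman distance as a Lyapunov function, as in [1, 2, 9]. The linearization error enters as a multiplicative factor.

**Lemma 4** (Basic estimate). *Let $u\in C$ and $0\le l<N$. Suppose that $r_k\le\bar R<1$ for $l\le k<N$, and put $B=4\lambda/(c_1(1-\bar R))$. Then*

$$\Psi_N-\Psi(u)\le\frac{1+D_\phi(u,x^l)}{\lambda t_{\min}(N-l)}\exp\Big(B\sum_{k=l}^{N-1}\bar T_k(\Psi_k-\Psi_{k+1})\Big).\tag{8}$$

*Proof.* We may assume that $\Psi_N\ge\Psi(u)$. By convexity of $f$ and $g$,

$$-\lambda^{-1}\langle H(x^k)d^k,u-x^k\rangle=\langle\nabla f(x^k)+\xi^k,u-x^k\rangle\le\Psi(u)-\Psi_k+E_k.$$

Put $V_k=1+D_\phi(u,x^k)\ge1$. Then (4) gives

$$V_{k+1}\le\Big(1+\frac{2r_k^2}{1-r_k}+\lambda\bar t_kE_k\Big)V_k-\lambda\bar t_k(\Psi_k-\Psi(u)).\tag{9}$$

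By (6) and (7),

$$\frac{2r_k^2}{1-r_k}+\lambda\bar t_kE_k\le\frac{4\lambda}{1-\bar R}\,\bar t_k\max\{\bar t_k,1\}\,m_k\le B\bar T_k(\Psi_k-\Psi_{k+1}).$$

With $S_k=B\sum_{i=l}^{k-1}\bar T_i(\Psi_i-\Psi_{i+1})$, we obtain

$$e^{-S_{k+1}}V_{k+1}\le e^{-S_k}V_k-e^{-S_N}\lambda t_{\min}(\Psi_N-\Psi(u)).$$

Summing over $l\le k<N$ proves (8). ∎

### 4.2 Global Convergence

**Theorem 5** (Upper bounds). *Under Assumption 1, Algorithm 1 has the following properties.*

- (i) *If $\{T_k\}$ is bounded, then $\Psi_k\to\Psi^*$ for every $R\in(0,1)\cup\{\infty\}$.*
- (ii) *If $R<1$ and $T_k\le t_{\max}$ for all $k$, then for all $u\in C$ and $N\ge1$,*
$$\Psi_N-\Psi(u)\le\frac{1+D_\phi(u,x^0)}{\lambda t_{\min}N}\exp\Big(\frac{4\lambda\Delta\max\{t_{\max},1/t_{\min}\}}{c_1(1-R)}\Big).$$
- (iii) *If $R<1$, $\{T_k\}$ is nondecreasing, and $\sum_{k\ge1}1/(kT_k)=\infty$, then $\Psi_k\to\Psi^*$.*

*Proof.* (i) By (6) and (7), $r_k^2\le2\lambda\bar T_k(\Psi_k-\Psi_{k+1})/c_1\to0$. Choose $l$ such that $r_k\le1/2$ for $k\ge l$. The exponent in (8) is bounded in $N$, so $\lim_N\Psi_N\le\Psi(u)$ for every $u\in C$.

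(ii) The safeguard ensures that $r_k\le R$. Apply (8) with $l=0$ and $\bar R=R$.

(iii) Suppose that $\Psi_N-\Psi(u)\ge\varepsilon>0$ for some $u\in C$ and all $N$. Take logarithms in (8) with $l=0$ and $\bar R=R$. This gives a constant $A$ such that

$$\sum_{k<N}\frac1{k+1}\le1+\log N\le A+B\sum_{k<N}\bar T_k(\Psi_k-\Psi_{k+1})\qquad(N\ge1).$$

Lemma 2 with $w_k=1/\bar T_k$ yields $\sum_k1/((k+1)\bar T_k)\le A/\bar T_0+B\Delta$. Since $\bar T_k\le T_k/t_{\min}$, this contradicts the hypothesis. ∎

## 5 Lower Bounds

In this section, $C$ is the open unit ball of $\mathbb R^n$ with $n\ge2$, and

$$\phi(x)=-\log s(x),\qquad s(x):=1-\|x\|^2.$$

This kernel is self-concordant and $2$-strongly convex. Writing $s=s(x)$, we have

$$\|h\|_x^2=\frac{2\|h\|^2}{s}+\frac{4\langle x,h\rangle^2}{s^2}.\tag{10}$$

Thus $H(x)^{-1}$ has the eigenvalue $s/2$ on $x^\perp$, and along $x$ it has the eigenvalue

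$$\chi(s):=\frac{s^2}{2(2-s)}\le\frac s2.$$

Replacing $(f,g,\lambda)$ by $(\lambda f,\lambda g,1)$ does not change the iterates. An example for $\lambda=1$ therefore gives an example for every $\lambda$.

### 5.1 Failure with Unbounded Caps

**Theorem 6** (Unbounded caps). *Let $n=2$, $\lambda=1$, $R=\infty$, and $\sup_kT_k=\infty$. There exist $x^0\in C$ and a convex $1$-Lipschitz function $g:\mathbb R^2\to\mathbb R$ with $g(x)\ge g(0)+\|x\|/10$ such that the following holds for $f\equiv0$. Assumption 1 is satisfied, and for all $c_1,\eta,\delta$ the iterates converge to a boundary point of $C$ with $\Psi(x^k)\ge\Psi^*+1/3$ for all $k$.*

The iterates will move inward along a radius until a very large cap becomes available. One long step then lands so close to the circle that the next inward motion lasts until a much larger cap becomes available. We first construct this trajectory and then fit a convex function to it by the usual supremum of affine functions (see, e.g., [14]).

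*Proof.* **Step 1: parameters.** For $j\ge1$, put

$$\varepsilon_j=2^{-j-2},\qquad p_j=\tfrac12+4\varepsilon_j,\qquad p_j'=p_j-\varepsilon_j.$$

Then $\frac12<p_{j+1}=p_j'-\varepsilon_j$ and $p_j\le1$. Set $k_0=-1$. We choose indices $k_0<k_1<k_2<\cdots$ recursively so that the numbers

$$\sigma_j:=T_{k_j}^{-2/3},\qquad a_j:=T_{k_j}p_j'\chi(\sigma_j)$$

satisfy

$$3\sigma_j\le\varepsilon_ja_j,\qquad a_j\le\varepsilon_j/100,\qquad4\sqrt{a_j}\le\sigma_{j-1}\ \ (j\ge2).\tag{11}$$

This is possible because $a_j\to0$ and $\sigma_j/a_j\to0$ as $T_{k_j}\to\infty$. In particular, $\sigma_{j+1}\le\sigma_j\le a_j\le1/800$.

**Step 2: the trajectory.** Stage $j$ consists of the indices $k_{j-1}<k\le k_j$. Put $\rho_{k_j}=\sqrt{1-\sigma_j}$. Going backward through the stage, the intermediate value theorem gives $\rho_k\in(\rho_{k+1},1)$ with

$$\rho_k-T_kp_j\chi(1-\rho_k^2)=\rho_{k+1}\qquad(k_{j-1}<k<k_j).$$

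Define $b_j>0$ and $q_j>0$ by

$$b_j^2=\rho_{k_j+1}^2-(\rho_{k_j}-a_j)^2,\qquad q_j=\frac{2b_j}{T_{k_j}\sigma_j}.$$

Since $0.99\le\rho_{k_j}\le\rho_{k_{j+1}}\le\rho_{k_j+1}<1$, we have $a_j\le b_j^2\le\sigma_j+2a_j\le3a_j$. Consequently,

$$q_jb_j\le\frac{6a_j}{T_{k_j}\sigma_j}\le3\sigma_j\le\varepsilon_ja_j,\qquad q_j\le\varepsilon_j\sqrt{a_j}.\tag{12}$$

Let $\nu^\perp$ denote the rotation of $\nu$ by $\pi/2$. Starting from $\nu_1=(1,0)$, define unit vectors $\nu_j$ by

$$\rho_{k_j+1}\nu_{j+1}=(\rho_{k_j}-a_j)\nu_j+b_j\nu_j^\perp.$$

For $k$ in stage $j$, put

$$x^k=\rho_k\nu_j,\qquad v^k=\begin{cases}p_j\nu_j,&k<k_j,\\p_j'\nu_j-q_j\nu_j^\perp,&k=k_j.\end{cases}$$

Then $\|v^k\|\le1$ by (12), and the eigenvalues of $H(x^k)^{-1}$ give

$$h^k:=x^{k+1}-x^k=-T_kH(x^k)^{-1}v^k\qquad(k\ge0).\tag{13}$$

In stage $j$, the step $h^k$ is a negative multiple of $\nu_j$ for $k<k_j$, and $h^{k_j}=-a_j\nu_j+b_j\nu_j^\perp$.

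The angle from $\nu_j$ to $\nu_{j+1}$ is positive and at most $b_j/(\rho_{k_j}-a_j)\le2\sqrt{a_j}$. By (11), the angle $\gamma$ from $\nu_j$ to $\nu_i$ therefore lies in $(0,4\sqrt{a_j}]$ for all $i>j$. Hence $\{x^k\}$ converges to a point of the unit circle. Moreover,

$$p_j'\cos\gamma-q_j\sin\gamma\ge p_j'-12a_j\ge p_{j+1}\ge p_i.$$

It follows that, for $k$ in stage $j$ and $i>j$,

$$\langle v^k,\nu_i\rangle\ge p_i,\qquad\langle v^k,\nu_i^\perp\rangle\le0.\tag{14}$$

If $k<k_j$, then (14) also holds for $i=j$.

**Step 3: interpolation inequalities.** Put $z_0=0$, $z_{k+1}=z_k+\langle v^k,h^k\rangle$, and $\ell_k(x)=z_k+\langle v^k,x-x^k\rangle$. By (13), $\{z_k\}$ is decreasing. We claim that

$$\ell_k(x^l)\le z_l\qquad\text{for all }k,l\ge0.\tag{15}$$

Let $k$ be in stage $j$. Then $\ell_k(x)=z_{k_j}+\langle v^k,x-x^{k_j}\rangle$. We distinguish three cases.

*Case $l>k_j$.* It suffices to show that $\langle v^k,h^m\rangle\le\langle v^m,h^m\rangle$ for all $m\ge k_j$. This is trivial for $m=k$. Otherwise, $m$ belongs to a stage $i$ for which (14) holds. If $m<k_i$, then

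$$\langle v^k,h^m\rangle\le-p_i\|h^m\|=\langle v^m,h^m\rangle.$$

If $m=k_i$, then (12) gives

$$\langle v^k,h^m\rangle\le-p_ia_i\le-p_i'a_i-q_ib_i=\langle v^m,h^m\rangle.$$

*Case $k_{j-1}<l\le k_j$.* Here $\langle v^k,x^l-x^{k_j}\rangle\le p_j(\rho_l-\rho_{k_j})=z_l-z_{k_j}$.

*Case $l\le k_{j-1}$.* The step with index $k_{j-1}$ lowers $z$ by at least $a_{j-1}/2$. Using $\|x^l\|<1$, (11), and (12), we get

$$\langle v^k,x^l-x^{k_j}\rangle\le(1-\rho_{k_j})+q_j\le2\sqrt{a_j}\le a_{j-1}/2\le z_l-z_{k_j}.$$

This proves (15).

**Step 4: the objective.** Define

$$g(x)=\max\Big\{\sup_k\ell_k(x),\ \frac{\|x\|}{10}-\frac25\Big\}.$$

For $k$ in stage $j$, we have $\ell_k(0)\le-\rho_{k_j}/2<-2/5$. Thus $g$ is finite, convex, and $1$-Lipschitz, with $g(0)=-2/5$ and $g(x)\ge g(0)+\|x\|/10$.

Stage $j$ lowers $z$ by at most $\sigma_j+a_j$, so $z_k\ge-2\sum_ja_j\ge-1/200$. Together with (15), this gives $g(x^k)=z_k\ge g(0)+1/3$. The convex function $g$ dominates $\ell_k$ and agrees with it at $x^k$ and $x^{k+1}$. Hence $g=\ell_k$ on the segment $[x^k,x^{k+1}]$.

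**Step 5: the algorithm generates $\{x^k\}$.** For any $x\in C$, the unconstrained minimizer in (2) is $x-H(x)^{-1}\xi$ for some $\xi$ with $\|\xi\|\le1$. Its distance from $x$ in the norm $\|\cdot\|_x$ is at most $1/\sqrt2$. This proves Assumption 1(iv), and the other parts are clear.

Since $T_k\ge1$, the point $y=x^k-H(x^k)^{-1}v^k$ lies on $[x^k,x^{k+1}]$. Thus $v^k\in\partial g(y)$, and $y^k=y$. For $0<t\le T_k$, we have $x^k+td^k\in C$ and

$$g(x^k+td^k)-g(x^k)=-t\|d^k\|_{x^k}^2=-2tm_k.$$

Every such $t$ is accepted, so $t_k=T_k$. Step 3 of the algorithm then returns $x^k+T_kd^k=x^{k+1}$. ∎

The function $g$ is level-bounded, and all its subgradients away from the origin have norm at least $1/10$. It therefore has the Kurdyka–Łojasiewicz (KL) property with exponent $0$, the most favorable case in the rate theorem of [8].

### 5.2 Logarithmic Decrease near the Boundary

Theorem 6 uses a nonsmooth function and a starting point tailored to the caps. We now turn to a slowdown that affects ordinary smooth objectives on open sets of starting points, with or without the safeguard. Put

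$$s_k=s(x^k),\qquad\Lambda_k=\lambda T_k,\qquad R_1=\min\{R,1\},$$

and let $\nabla_{\tan}f(x)$ be the component of $\nabla f(x)$ orthogonal to $x$.

**Assumption 2.** Assumption 1 holds with $g\equiv0$, and $\nabla f$ is $M$-Lipschitz on $\operatorname{cl}C$ for some $M>0$. There are $\alpha<f(x^0)$ and $G\ge\mu>0$ with the following properties.

- (i) $\|\nabla f\|\le G$ and $\|\nabla_{\tan}f\|\ge\mu$ on $\mathcal B:=\{x\in C\mid s(x)\le s_0,\ \alpha\le f(x)\le f(x^0)\}$.
- (ii) $\displaystyle\sqrt{2s_0}\le\min\Big\{\frac{R_1\mu}{9\delta G},\ \frac\mu M,\ \frac{R_1}{\lambda G}\Big\}$.
- (iii) $\{T_k\}$ is nondecreasing, and $\Lambda_0\ge4K$, where $K:=3G/\mu^2$.

Conditions (i) and (ii) are easy to meet. Let $\|\bar x\|=1$ and $\alpha<f(\bar x)$, and suppose that the restriction of $f$ to the unit sphere has no critical value in $[\alpha,f(\bar x)]$. By compactness, (i) and (ii) then hold with fixed $G$ and $\mu$ for all $x^0\in C$ close to $\bar x$.

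We denote the linearized decrease and the relative loss of $s$ by

$$e_k=-\langle\nabla f(x^k),x^{k+1}-x^k\rangle,\qquad\theta_k=1-s_{k+1}/s_k.$$

Iteration $k$ is *capped* if $t_k=T_k$.

**Lemma 7** (One step near the boundary). *Suppose that Assumption 2 holds and $x^k\in\mathcal B$. Then $t_k\ge1$ and $x^{k+1}=x^k+t_kd^k$. If iteration $k$ is not capped, then $r_k\ge R_1/\delta$. Moreover, with $\tau_k=\lambda t_k$,*

$$\tfrac12\mu^2\tau_k^2s_k\le r_k^2=\tau_ke_k\le\tfrac12G^2\tau_k^2s_k,\tag{16}$$

$$\big|\theta_k-\tfrac12\tau_ke_k\big|\le Ke_k,\qquad\tfrac14r_k^2\le\theta_k\le\tfrac34r_k^2.\tag{17}$$

*If iteration $k$ is not capped, then also $\theta_k\ge r_k^2/3$.*

*Proof.* Write $x=x^k$ and $s=s_k$. For a trial step-size $t$, put $\tau=\lambda t$ and $h=td^k=-\tau H(x)^{-1}\nabla f(x)$. Define

$$r=\|h\|_x,\qquad e=-\langle\nabla f(x),h\rangle,\qquad\beta=\frac{2\langle x,h\rangle}s,\qquad\theta=1-\frac{s(x+h)}s.$$

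The eigenvalues of $H(x)^{-1}$ give (16) for these quantities, and also $|\beta|\le\tau sG$. From (16), we have $\tau s\le\sqrt{2s}\,r/\mu$ and $\tau s\le2e/\mu^2$. By Assumption 2(ii) and (10),

$$|\beta|\le\min\Big\{\frac{R_1r}{9\delta},\ \frac{2Ge}{\mu^2}\Big\},\qquad\theta=\frac{r^2}2+\beta-\frac{\beta^2}2.\tag{18}$$

Suppose that $x+h\in C$. Then $\theta<1$ and $|\beta|\le r/9$, so $r<2$ and $|\beta|<1$. Hence

$$\Big|\theta-\frac{r^2}2\Big|\le\frac32|\beta|,\qquad M\|h\|^2\le\frac{Msr^2}2=\frac{M\tau s}2\,e\le e.\tag{19}$$

The second estimate gives $f(x+h)\le f(x)-e/2$. Since $tm_k=e/2$, every admissible step-size is accepted. The same estimate gives $\langle\nabla f(x+h),h\rangle\le0$, so $f$ is nonincreasing along the feasible part of the ray.

The step-size $1$ is admissible because $\|d^k\|_x\le\lambda G\sqrt{s/2}\le R_1/2$. Thus $t_k\ge1$, and Step 3 selects $x^k+t_kd^k$. The first inequality in (17) now follows from (18) and (19).

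If iteration $k$ is capped, then $Ke_k=Kr_k^2/\Lambda_k\le r_k^2/4$, which gives the rest of (17). Otherwise, some step-size at most $\delta t_k$ is not admissible, so $\delta r_k\ge R_1$. Then (18) gives $|\beta|\le r_k^2/9$, and (19) gives $r_k^2/3\le\theta_k\le2r_k^2/3$. ∎

**Theorem 8** (Logarithmic decrease). *Suppose that Assumption 2 holds, and let $R\in(0,1)\cup\{\infty\}$. If $f(x^k)\ge\alpha$ for all $k<N$, then*

$$f(x^0)-f(x^N)\le\frac{5\delta G}{R_1}\sqrt{s_0}+\frac2{1-2K/\Lambda_0}\Big(\sum_{k<N}\frac1{(k+1)\Lambda_k}+\frac{6G}{\mu\Lambda_0}\Big).\tag{20}$$

*Proof.* By (17) and induction, $x^k\in\mathcal B$ and $s_{k+1}<s_k$ for all $k<N$. Convexity gives $f(x^0)-f(x^N)\le\sum_{k<N}e_k$.

If iteration $k$ is not capped, Lemma 7 yields

$$e_k\le r_kG\sqrt{s_k/2}\le\frac{3\delta G}{R_1}\,\theta_k\sqrt{s_k/2}\le\frac{5\delta G}{R_1}\big(\sqrt{s_k}-\sqrt{s_{k+1}}\big).$$

These iterations contribute at most the first term of (20).

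Let $I$ be the set of capped iterations $k<N$. For $k\in I$, the bounds (16), (17), and $\theta_k<1$ give

$$\Big(1-\frac{2K}{\Lambda_0}\Big)e_k\le\frac{2\theta_k}{\Lambda_k},\qquad s_k\le\frac8{\mu^2\Lambda_0^2},\qquad\theta_k\le\frac12G^2\Lambda_k^2s_k.\tag{21}$$

Fix $1\le J\le N$, and put $\bar s=2/(JG^2\Lambda_{J-1}^2)$. We estimate the sum of $\theta_k$ over $k\in I$ with $k<J$. Each index with $s_k\le\bar s$ contributes at most $1/J$. Among the indices with $s_k>\bar s$, the last contributes at most $1$. For the others, we use $\theta_k\le\log(s_k/s_{k+1})$ and the monotonicity of $s_k$, so their total is at most $\log(8/(\mu^2\Lambda_0^2\bar s))$. Therefore,

$$\sum_{k\in I,\ k<J}\theta_k\le2+2\log\frac{2G}\mu+\sum_{k<J}\Big(\frac1{k+1}+2\log\frac{\Lambda_k}{\Lambda_{k-1}}\Big),$$

where $\Lambda_{-1}:=\Lambda_0$.

Apply Lemma 2 with $w_k=1/\Lambda_k$, and note that $\Lambda_k^{-1}\log(\Lambda_k/\Lambda_{k-1})\le\Lambda_{k-1}^{-1}-\Lambda_k^{-1}$. We obtain

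$$\sum_{k\in I}\frac{\theta_k}{\Lambda_k}\le\sum_{k<N}\frac1{(k+1)\Lambda_k}+\frac{4+2\log(2G/\mu)}{\Lambda_0}.$$

Since $4+2\log(2G/\mu)\le6G/\mu$, the first inequality in (21) completes the proof. ∎

For a constant cap, let $N_\alpha$ be the first index with $f(x^{N_\alpha})<\alpha$, and put $N_\alpha=\infty$ if there is none.

**Corollary 9** (Exponential cost of the cap). *Suppose that Assumption 2 holds with $T_k\equiv t_{\max}$.*

- (i) *For every $R\in(0,1)\cup\{\infty\}$,*
$$\log N_\alpha\ge\Big(\frac{\lambda t_{\max}}2-K\Big)\Big(f(x^0)-\alpha-\frac{5\delta G}{R_1}\sqrt{s_0}\Big)-1-\frac{6G}\mu.$$
- (ii) *If $R<1$, then as $t_{\max}\to\infty$ with all other data fixed,*
$$\log N_\alpha\le\frac{\lambda t_{\max}}2\big(f(x^0)-\alpha+Ms_0\big)+O(\log t_{\max}).$$

*Proof.* (i) If $N_\alpha<\infty$, apply (20) with $N=N_\alpha$ and use $\sum_{k<N}1/(k+1)\le1+\log N$.

(ii) Let $\Lambda=\lambda t_{\max}\ge1$, and let $N$ satisfy $f(x^N)\ge\alpha$. All sums below are over $k<N$. By (10) and (17),

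$$\|x^{k+1}-x^k\|^2\le s_kr_k^2/2\le2(s_k-s_{k+1}).$$

Lipschitz continuity of $\nabla f$ then gives $\sum e_k\le f(x^0)-\alpha+Ms_0$. By (17),

$$\sum\theta_k\le(\Lambda/2+K)\big(f(x^0)-\alpha+Ms_0\big).$$

Next we bound $\sum\theta_k^2$. The indices with $s_k>\Lambda^{-2}$ contribute at most $1+2\log\Lambda$, by the telescoping argument in the proof of Theorem 8. The other indices contribute at most $G^2/2$, because $\theta_k^2\le\frac12G^2\Lambda^2(s_k-s_{k+1})$.

The safeguard and (17) give $\theta_k\le3/4$. Hence $\log(s_0/s_N)\le\sum(\theta_k+2\theta_k^2)$. Finally,

$$\frac1{s_{k+1}}-\frac1{s_k}\ge\frac{\theta_k}{s_k}\ge\frac{\lambda^2\mu^2}8,$$

so $N\le8/(\lambda^2\mu^2s_N)$. Combining these estimates proves (ii). ∎

Thus, in the safeguarded case, $\log N_\alpha/(\lambda t_{\max})$ is asymptotically one half of the required decrease, up to an error of order $\sqrt{s_0}$. For a linear objective, the only critical values on the sphere are the maximum and the minimum, so $f(x^0)-\alpha$ can be arbitrarily close to $\Delta$. The coefficient $4/(c_1(1-R))$ of $\lambda\Delta t_{\max}$ in Theorem 5(ii) therefore cannot be replaced by any number below $1/2$.

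### 5.3 A Quadratic Example

Consider the problem on the unit disc given by

$$f(x)=\tfrac12\|x-x^*\|^2,\qquad x^*=(0,\tfrac12),\qquad g\equiv0,\qquad\lambda=1.\tag{22}$$

Here $\Psi^*=0$ and $L=1/2$, so the choice of $\lambda$ follows the recommendation $\lambda<1/L$ of [8]. For every $x\in C$,

$$\|\nabla f(x)\|_x^*\le\|x\|_x^*+\|x^*\|_x^*\le\sqrt{2/27}+\sqrt{1/8}<2/3,\tag{23}$$

where we used $s^2(1-s)\le4/27$. Hence Assumption 1 holds.

**Theorem 10** (Exponential slowdown of ABPG-VMA). *Apply ABPG-VMA, that is, Algorithm 1 with $R=\infty$ and $T_k\equiv t_{\max}$, to (22). Let $\delta=2$ and $x^0=(\sqrt{1-10^{-4}},0)$. Let $N$ be the first index with $f(x^N)<f(x^0)/2$. For all $c_1,\eta\in(0,1)$, the following statements hold.*

- (i) *For every finite $t_{\max}$, we have $x^k\to x^*$.*
- (ii) *If $t_{\max}=1$, then $N<10^6$.*
- (iii) *If $t_{\max}\ge90$, then $N\ge\exp(t_{\max}/16-22)$. In particular, $N>10^{28000}$ for $t_{\max}=2^{20}$.*

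*Proof.* (i) This follows from Theorem 5(i).

(ii) Note that $f(x^0)=0.62495$. Since $\|d^k\|^2\le\frac12\|d^k\|_{x^k}^2$, the unit step lowers $f$ by at least $\frac34\|d^k\|_{x^k}^2$ and is accepted. By (23), $r_k<2/3$. Inequality (9) with $u=x^*$ gives

$$V_{k+1}\le(1+6r_k^2)V_k-f(x^k),\qquad V_0=1+\log\tfrac43-\log10^4+2(10^4-1)<2\cdot10^4.$$

Suppose that $f(x^J)\ge f(x^0)/2$. Then $6\sum_{k<J}r_k^2\le4f(x^0)<5/2$. Summing as in Lemma 4 gives $Jf(x^J)\le e^{5/2}V_0$, and hence $J<8\cdot10^5$.

(iii) Take $\alpha=3/8>f(x^0)/2$. On $\mathcal B$, we have $x_2=\|x\|^2+\frac14-2f(x)\in[0,\frac12]$. Thus

$$\|\nabla_{\tan}f(x)\|=\frac{|x_1|}{2\|x\|}>0.43,\qquad\|\nabla f(x)\|=\sqrt{2f(x)}<1.12.$$

Assumption 2 holds with $\mu=0.4$, $G=1.2$, $M=1$, and $K=22.5$, because $\sqrt{2\cdot10^{-4}}<1/54$. Moreover,

$$f(x^0)-\alpha-5\delta G\sqrt{s_0}=0.12995>1/8.$$

Corollary 9(i) gives $\log N\ge\log N_\alpha\ge(t_{\max}/2-22.5)/8-19\ge t_{\max}/16-22$. ∎

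By (i), the only accumulation point lies in $C$. The kernel is strongly convex, and $f$ is level-bounded and has KL exponent $1/2$. The analysis of [8] therefore applies and gives eventual linear convergence for every finite cap. Theorem 10 shows that this cannot be strengthened to an iteration bound that is subexponential in $t_{\max}$, even if the bound may depend arbitrarily on the problem and the starting point.

### 5.4 Characterization of Safe Caps

We need one more observation. Suppose that $g\equiv0$ and $\|\nabla f\|\le\bar G$ on $C$. Since $H(x)^{-1}\preceq\frac12s(x)I$, we have

$$\|x^{k+1}-x^k\|\le\tfrac12\Lambda_k\bar Gs_k,\qquad s_{k+1}\le(1+\Lambda_k\bar G)s_k.\tag{24}$$

Hence, if the starting point tends to a boundary point, then so does the iterate with any fixed index, with the same limit.

**Theorem 11** (Safe caps). *Fix $\lambda>0$, $c_1,\eta\in(0,1)$, and $\delta>1$.*

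- (i) *A sequence of caps is safe for $R=\infty$ if and only if it is bounded.*
- (ii) *A nondecreasing sequence of caps is safe for $R\in(0,1)$ if and only if $\sum_{k\ge1}1/(kT_k)=\infty$.*

*Proof.* Sufficiency in both parts follows from Theorem 5. For necessity, we may assume that $\lambda=1$. In part (i), it follows from Theorem 6.

For part (ii), suppose that the series converges. Then $T_k\to\infty$, and dominated convergence gives

$$\sum_{k\ge0}\frac1{(k+1)T_{l+k}}\to0\qquad(l\to\infty).$$

Consider (22) with $\alpha=3/8$, $\mu=0.4$, $G=1.2$, and $M=1$. Fix $l$ so large that $T_l\ge90$ and that, for the shifted caps $\{T_{l+k}\}$, the second term of (20) is at most $1/20$ for all $N$.

By (24), $x^l\to(1,0)$ as $x^0\to(1,0)$. Therefore, for all $x^0\in C$ close enough to $(1,0)$, the run started at $x^l$ with the shifted caps satisfies Assumption 2. We may also arrange that $f(x^l)\ge3/5$ and that the first term of (20) is at most $1/20$. Theorem 8 and induction then give $f(x^{l+N})\ge1/2$ for all $N$, whereas $\Psi^*=0$. ∎

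For example, with the safeguard, caps of order $\log k\cdot\log\log k$ are safe, and caps of order $(\log k)^{1+\varepsilon}$ with $\varepsilon>0$ are not.

**Remark 1** (Role of the safeguard). No bound of the form in Theorem 5(ii) holds for $R=\infty$. Take $n=2$, $f(x)=x_1$, $g\equiv0$, $\lambda=1$, a constant cap $T>2$, and $x^0=(0,\sqrt{1-s})$ with $0<s<4/T^2$. Then $x^1=(-Ts/2,\sqrt{1-s})$. As $s\uparrow4/T^2$, the point $x^0$ converges in $C$, while $x^1$ tends to a boundary point with objective value $-2/T>\Psi^*$. By (24), $x^N$ has the same limit for every fixed $N\ge1$.

## 6 Conclusion

For convex problems satisfying Assumption 1, boundedness of the cap is necessary and sufficient for ABPG-VMA to converge in objective value on every instance. A finite cap can still cost a number of iterations exponential in its size, even on a fixed quadratic problem. When the steps are confined to a Dikin ellipsoid of radius $R<1$, this exponential dependence is the worst possible, and nondecreasing caps are safe exactly when $\sum_k1/(kT_k)$ diverges.

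Our lower bounds rely on a curved boundary, and our upper bounds rely on convexity and self-concordance. They do not determine the effect of the cap for the Boltzmann–Shannon and $\ell_p$ kernels used in [8]. The best constant in the exponent of Theorem 5(ii) also remains open.
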